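# A Square-Root Law for the Worst-Case Cost of Modal Barriers on Well-Clustered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sadler, Blum and Bhattacharya slow diffusion between the clusters of a graph by lowering edge weights according to the gradients of the first Laplacian modes, without computing a cut. We determine the worst-case cost of this method, up to a constant factor, for two equal and well-separated clusters. Let $C$ be the weight of the cut, and let $\Delta$ be the maximum degree divided by the first eigenvalue above the gap. The modal barrier multiplies the time at which a cluster loses a quarter of its mass by at least $S$, while removing weight $O(\Delta\sqrt S\,C)$. The same bound holds for any number of well-separated clusters of comparable sizes and outgoing weights. For $S$ and $\Delta$ above absolute constants, we construct weighted two-cluster graphs on which weight $\Omega(\Delta\sqrt S\,C)$ must be removed. This lower bound applies to every function of the modal resistance, and to every monotone one-pass rule based on a non-increasing filter of the Laplacian, including effective resistance, biharmonic distance and heat-kernel distance. For band-limited filters it also holds on simple unweighted graphs. Finally, we give weighted graphs on which the resolvent approximation proposed for distributed use must remove a constant fraction of all edge weight to reach a fixed slowdown.

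## I. Introduction

Transmission between the clusters of a graph can be stopped by deleting the edges that join them. Zhang, Sadler, Blum and Bhattacharya [1] proposed a continuous alternative. Each edge $e$ receives a *resistance* $r_e$, the sum of its squared gradients in the first $q$ modes, and its weight is multiplied by $\epsilon/(\epsilon+r_e)$. They prove that the modes are close to cluster indicators and that the resistances are stable. Their evidence that these *modal barriers* slow transmission with limited resources is numerical.

We ask how much weight a modal barrier must remove to achieve a prescribed slowdown, and whether a different weight formula or a different spectral score could remove less.

### A. Related Work

The structure theorem of Peng, Sun and Zanetti [2], like Proposition 1 of [1], places the first modes near the cluster indicators in the Euclidean norm. Boedihardjo, Deng and Strohmer [3] obtain entrywise control when every vertex has small outgoing weight relative to the connectivity of the clusters. We make no assumption on individual vertices, so inter-cluster edges may have zero resistance.

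Kwok, Lau, Lee, Oveis Gharan and Trevisan [4] show that a sweep cut of the Fiedler vector approximates conductance well in the presence of a gap. On regular graphs their factor is $O(\sqrt\Delta)$ in our notation, with $q=2$. Guattery and Miller [5], and recently Gunluk and Oliveira [6], construct graphs on which sweep cuts are poor. Sweeps use the values of a mode, whereas barriers use only its differences. The loss that we find is already unbounded when $\Delta$ is bounded.

Noschese and Reichel [7] rank edges by the squared Fiedler gradient, using first-order perturbation theory. Black, Lin, Wong and Nayyeri [8] study biharmonic and higher harmonic distances as edge scores, and ask which function of the Laplacian is best for a given application. We answer this for transmission control, in the worst case and among non-increasing functions. We know of no earlier upper or lower bound on the cost of a given slowdown for these scores.

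Several ingredients are borrowed. The barrier formula is the Perona–Malik diffusivity [9]. Testing an equation against a truncation of its solution is a standard device for elliptic equations with measure data [10], and we center the truncation at Huber's location estimate [11]. Tent functions and disjointly supported test functions are used as in [4]. Our example combines a Wheatstone bridge with an equitable partition [12]. The tendency of resistance-type scores to reflect only degrees was identified by von Luxburg, Radl and Hein [13].

### B. Contributions and Overview of Paper

Section II defines cost and slowdown. Section III proves that, for a partition satisfying the separation condition (1), the modal barrier achieves slowdown $S$ at a cost proportional to $\Delta\sqrt S$ (Proposition 3). The main step bounds the total weight of the edges with large modal gradient by the inverse *first* power of the threshold.

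Section IV gives a matching example with two equal clusters (Proposition 4). A single weighted graph defeats all the rules considered, even when they are tuned to that graph. It can be made $\alpha$-realizable, in the sense of [1], for arbitrarily small $\alpha$. Proposition 5 transfers the bound to simple graphs for band-limited filters. Proposition 6 shows that the resolvent approximation of [1] does not inherit the guarantee of Section III. Section V concludes, and the proofs are in the Appendix. We have not optimized the constants.

## II. Preliminaries

Let $G$ be a connected graph on $n$ vertices, with edge weights $A_e>0$, total edge weight $W$ and maximum weighted degree $d_{\max}$. Its Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal modes $\mathbf u_0,\dots,\mathbf u_{n-1}$. Orient the edges arbitrarily, and let $\mathbf b_e$ be the incidence vector of $e$. Write
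$$\nabla_e x=\mathbf b_e^{\mathsf T}x,\qquad \mathcal E(x)=\sum_eA_e\|\nabla_ex\|^2 ,$$
for scalar or vector-valued functions $x$ on the vertices.

Fix $2\le q<n$. Let $P$ be the orthogonal projector onto the first $q$ modes, and put $F(v)=(\mathbf u_0(v),\dots,\mathbf u_{q-1}(v))$. The resistance of [1] is
$$r_e=\|\nabla_eF\|^2=\mathbf b_e^{\mathsf T}P\,\mathbf b_e .$$
We set $\Delta=d_{\max}/\lambda_q$. Since $\lambda_q\le2d_{\max}$, we have $\Delta\ge1/2$.

Consider a partition into clusters $V_0,\dots,V_{q-1}$, of sizes $n_j$ and outgoing weights $c_j$. Put $\overline{\mathbf u}_j=\mathbf 1_{V_j}/\sqrt{n_j}$, and
$$C=\frac12\sum_jc_j,\qquad \Gamma=\Big(n\sum_j\frac{c_j^2}{n_j}\Big)^{1/2},\qquad \beta=\frac{n_{\max}}{n_{\min}} .$$
Thus $C$ is the weight of the cut, and $\Gamma$ is $\sqrt{qn}$ times the average relative outgoing weight of [1]. The Cauchy–Schwarz inequality gives $\Gamma\ge2C$. If the ratios $c_j/n_j$ lie within a factor $\kappa$ of one another, then $\Gamma\le2\sqrt\kappa\,C$.

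**Definition 1** [*Separated Partition*]. The partition is *separated* if
$$\max_jc_j\le\lambda_q\,n_{\min}/200 .\tag{1}$$

In [1], a partition is called *$\alpha$-realizable* if $\sum_jc_j^2/n_j\le\alpha^2\lambda_q^2/2$. Such a partition is separated as soon as $n_{\min}\ge142\,\alpha\sqrt{n_{\max}}$.

**Definition 2** [*Barrier, Cost and Slowdown*]. A *barrier* $w$ assigns a factor $w_e\in[0,1]$ to each edge. The weights $w_eA_e$ define a Laplacian $L_w$ and an energy $\mathcal E_w$, and
$$\operatorname{cost}(w)=\sum_eA_e(1-w_e).$$
Start the diffusion $\dot x=-L_wx$ with unit mass spread uniformly over $V_j$. The mass outside $V_j$ at time $t$ is
$$\operatorname{leak}^w_j(t)=\overline{\mathbf u}_j^{\mathsf T}\big(I-e^{-tL_w}\big)\overline{\mathbf u}_j ,$$
which is non-decreasing in $t$. The *containment time* is
$$T(w)=\inf\{t:\max_j\operatorname{leak}^w_j(t)\ge1/4\}.$$
The *slowdown* of $w$ is $T(w)/T(\mathbf 1)$, where $\mathbf 1$ leaves all weights unchanged.

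The containment time is a cluster-averaged form of the start-to-target time simulated in [1]. Deleting the cut costs $C$ and gives infinite slowdown. The *modal barrier* is $w^\epsilon_e=\epsilon/(\epsilon+r_e)$.

## III. Transmission Under Modal Barriers

### A. Qualitative Description

The following picture is only a guide to the proofs. Take two equal clusters, and scale the Fiedler vector so that it drops by one between them. The barrier acts mainly on edges whose gradient exceeds a threshold $\tau$.

The energy of the mode bounds the weight of these edges by $O(C/\tau^2)$. The gap forces the mode to flatten quickly inside each cluster, which improves the bound to $O(\sqrt\Delta\,C/\tau)$.

The edges in the transition zone between the clusters have total weight $O(\Delta C)$. After reweighting, each carries energy at most $\tau^2$ per unit of original weight. The slowdown is therefore about $1/(\Delta\tau^2)$, and eliminating $\tau$ gives the cost $\Delta\sqrt S\,C$.

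### B. Theoretical Foundation

**Proposition 1** [*Weight of the High-Resistance Edges*]. *For a separated partition and $0<\epsilon\le1/(\Delta n_{\min})$,*
$$\operatorname{cost}(w^\epsilon)\le\sum_eA_e\min\{1,r_e/\epsilon\}\le13\,\Gamma\sqrt{\frac{\Delta}{\epsilon\,n_{\min}}}.$$

*Proof.* See Appendix A.

**Proposition 2** [*Leakage*]. *For a separated partition, every $j$, and all $\epsilon,t>0$,*
$$\operatorname{leak}^{w^\epsilon}_j(t)\le\frac1{16}+4200\,t\,\epsilon\,\Delta\,n_j\lambda_{q-1}.$$

*Proof.* See Appendix B.

**Proposition 3** [*Guarantee for Modal Barriers*]. *Suppose the partition is separated. Let $S\ge1$ and $\epsilon=1/(500^2S\Delta n_{\max})$. Then $w^\epsilon$ has slowdown at least $S$, it satisfies $\lambda_{q-1}(L_{w^\epsilon})\le\lambda_{q-1}/S$, and*
$$\operatorname{cost}(w^\epsilon)\le6500\sqrt\beta\;\Delta\sqrt S\;\Gamma .$$

*Proof.* See Appendix C.

*Remarks on Proposition 3:*

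i. For clusters of comparable sizes and outgoing weights, the cost is $O(\Delta\sqrt S\,C)$. The constant depends on neither $n$ nor $q$.

ii. The barrier does not use the partition, apart from the number $n_{\max}$ in the choice of $\epsilon$.

## IV. Limits of Spectral Barriers

### A. Filtered Resistances

For a function $h:(0,\infty)\to\mathbb R$, define
$$r^h_e=\sum_{l\ge1}h(\lambda_l)\,(\nabla_e\mathbf u_l)^2 .$$
The choice $h(\lambda)=1/\lambda$ gives effective resistance. The choice $\lambda^{-p}$ gives the squared $p$-harmonic distance of [8], which is biharmonic for $p=2$, and $e^{-t\lambda}$ gives the squared heat-kernel distance. The choice $\eta/(\eta+\lambda)$ gives the first approximation of [1]. These filters are non-increasing, and they remain so when set to zero above a cutoff.

**Definition 3** [*Spectral Barrier*]. A barrier is *spectral* if it has one of two forms:

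- (a) $w_e=\varphi(r_e)$, where $\varphi$ is an arbitrary function into $[0,1]$;
- (b) $w_e=\varphi(r_e^h)$, where $h$ and $\varphi$ are both non-increasing.

The functions $h$ and $\varphi$ may depend on the whole graph and on the desired slowdown.

### B. The Example

The example has a long route between the clusters, along which the Fiedler vector changes slowly. The route narrows at a balanced Wheatstone bridge, so it is cheap to cut, but the bridge has zero gradient. We add three heavy families of edges such that a spectral barrier cannot weaken the route without weakening an entire family.

Fix integers $k\ge1$ and $s\ge2$, and put $\ell=ks$. Let $M$ be a multiple of $8$ that is sufficiently large in terms of $k$ and $s$, and set
$$\gamma=256\,\ell/M,\qquad \theta=1-\gamma/2,\qquad \Lambda=9k^2 .$$

*1) The skeleton.* Each node $i$ of the skeleton has a mass $m_i$ and a level $f_i$. It also has a mirror image $i'$, of mass $m_i$ and level $-f_i$. The positive half consists of a *pole* $X$ of mass $M$ and level $1$, a node $Y$ of mass $M/8$ and level $1$, and three chains:

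| Chain | Length $N$ | Step $\sigma$ | Mass $\mu$ of each node |
|---|---|---|---|
| trunk | $\ell$ | $1/\ell$ | $8$ |
| first decoy | $k$ | $1/\ell$ | $8s^2$ |
| second decoy | $k$ | $2/\ell$ | $8s^2$ |

A chain has nodes $v_1,\dots,v_N$, where $v_a$ has level $1-a\sigma\in[0,1)$. We put $v_0=X$. For large $M$, the non-pole nodes of a half have total mass at most $M/4$.

The conductances $\omega_{ij}$ are as follows. The first three kinds are mirrored in the other half, and conductances given to the same pair are added.

- *Links.* Consecutive nodes $v_{a-1},v_a$ are joined with conductance $k^2\mu$.
- *Drains.* The last node $v_N$ is joined to $X'$ with conductance $k^2\mu\sigma/(1+f_{v_N})$.
- *Anchors.* Each non-pole node $i$ of the positive half is joined to $X$ with conductance $m_i(1+\theta f_i)$, and to $X'$ with conductance $m_i(1-\theta f_i)$.
- *Bridge.* The last trunk node, which has level $0$, is joined to its mirror image with conductance $8k^2/\ell$.
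- *Direct connection.* The poles are joined with conductance $(\gamma M-\Phi)/2$, where $\Phi=\sum_{j\text{ non-pole}}\omega_{Xj}(1-f_j)$. Appendix D shows that this is non-negative.

Put $d_i=\sum_j\omega_{ij}/m_i$.

*2) The graph.* Replace each node $i$ by a class of $m_i$ vertices. Join every vertex of class $i$ to every vertex of class $j\ne i$ with weight $\omega_{ij}/(m_im_j)$. Call the poles, the trunk nodes and their mirror images *core* nodes. Within a core class $i$, join every pair of vertices with weight $(\Lambda-d_i)/m_i$. The other classes have no internal edges.

We call the result $G(k,s,M)$. Its clusters are the two halves, and $q=2$.

### C. The Lower Bound

**Proposition 4** [*Optimality of the Square-Root Law*]. *Let $\Delta_0\ge9$, $S\ge8000$ and $\alpha>0$. There is a connected graph with integer weights and $\Delta\le\Delta_0$, having a separated, $\alpha$-realizable partition into two equal clusters, on which every spectral barrier with slowdown at least $S$ satisfies*
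$$\operatorname{cost}(w)\ge10^{-6}\,\Delta_0\sqrt S\,C .\tag{2}$$

*Proof.* See Appendix D.

*Remarks on Proposition 4:*

i. For two equal clusters, $\beta=1$ and $\Gamma=2C$. Among such separated instances with $\Delta\le\Delta_0$, the worst-case cost of slowdown $S$ is therefore $\Theta(\Delta_0\sqrt S)$ times the cut. The barrier of [1] is optimal among spectral barriers up to a constant factor.

ii. The bound does not improve as $\alpha\to0$. However well the modes approximate the cluster indicators, a spectral barrier can be arbitrarily more expensive than the cut.

Integer weights can be read as parallel unit edges. Parallel edges can be avoided at the price of a restriction on the filter and the loss of control over $\alpha$.

**Proposition 5** [*Simple Graphs*]. *Let $\Delta_0\ge9$, $S\ge8000$ and $\delta>0$. There is a connected simple unweighted graph with $\Delta\le\Delta_0$, having a separated partition into two equal clusters with $C\le\delta\lambda_2n$, with the following property. Inequality (2) holds for every barrier with slowdown at least $S$ that has form (a), or has form (b) with $h=0$ on $[d_{\max}/2,\infty)$.*

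*Proof.* See Appendix E.

### D. The Resolvent Approximation

To avoid an eigendecomposition, [1] replaces $P$ by $\eta(\eta I+L)^{-1}$ and bounds the error in operator norm. Such a bound does not control the barrier.

**Proposition 6** [*Cost of the Approximation*]. *There is a sequence of weighted graphs with $\Delta\le9/2$ and $C/W\to0$, each having a separated partition into two equal clusters that is $\alpha$-realizable with $\alpha\to0$, such that:*

i. $\inf_{\eta>0}\|P-\eta(\eta I+L)^{-1}\|_2\to0$;

ii. *for every $\eta\ge0$, every barrier of form (b) with $h(\lambda)=1/(\eta+\lambda)$ and slowdown at least $8000$ costs at least $W/90$.*

*Proof.* See Appendix F.

On these graphs the exact modal barrier achieves the same slowdown at cost $O(C)=o(W)$. The approximate barrier saves at most a constant factor over lowering all weights uniformly.

## V. Conclusion

For two equal, separated clusters, the worst-case cost of a modal barrier with slowdown $S$ is of order $\Delta\sqrt S$ times the cut, once $S$ and $\Delta$ exceed absolute constants. No other function of the modal resistance improves this order, and neither does any monotone rule based on a non-increasing filter. An improvement must therefore leave this class, for example by using the values of the modes or by recomputing the scores after each change. Our lower bounds do not cover such methods, nor scores built from the normalized Laplacian. We also do not know the optimal dependence on the imbalance $\beta$.

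## Appendix

### A. Proof of Proposition 1

Let $\Pi$ be the orthogonal projector onto the span of the $\overline{\mathbf u}_j$.

**Lemma 1.** *Suppose the partition is separated. If $x$ sums to zero on each cluster, or is supported on at most $n_{\min}/8$ vertices, then $\mathcal E(x)\ge\frac34\lambda_q\|x\|^2$.*

*Proof.* For $z=\sum_ja_j\mathbf 1_{V_j}$, condition (1) gives
$$\lambda_q\|(I-P)z\|^2\le\mathcal E(z)\le2\sum_ja_j^2c_j\le\lambda_q\|z\|^2/100 .$$
So $\|(I-P)\Pi\|_2\le1/10$. Since $P$ and $\Pi$ have equal rank, $\|P(I-\Pi)\|_2=\|(I-P)\Pi\|_2$.

Under either hypothesis $\|\Pi x\|^2\le\|x\|^2/8$, by Cauchy–Schwarz in the second case. Hence
$$\|Px\|\le\|\Pi x\|+\|x\|/10\le\|x\|/2,$$
and $\mathcal E(x)\ge\lambda_q\|(I-P)x\|^2\ge\frac34\lambda_q\|x\|^2$. ∎

*Proof of Proposition 1.* The first inequality holds because $1-w^\epsilon_e=r_e/(\epsilon+r_e)$. We prove the second.

*Eigenvalue sums.* Let $H_{ij}=\overline{\mathbf u}_i^{\mathsf T}L\overline{\mathbf u}_j$. Then $H_{jj}=c_j/n_j$, and $H_{ij}=-c_{ij}/\sqrt{n_in_j}$ for $i\ne j$, where $c_{ij}$ is the weight between $V_i$ and $V_j$. By the min–max principle, $\lambda_0,\dots,\lambda_{q-1}$ are bounded by the corresponding eigenvalues of $H$. Using $\sum_{i\ne j}c_{ij}^2\le c_j^2$ for each $j$, we get
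$$\sum_{l<q}\lambda_l\le\operatorname{tr}H\le\frac{2C}{n_{\min}},\qquad \sum_{l<q}\lambda_l^2\le\|H\|_F^2\le\frac{2\Gamma^2}{n\,n_{\min}} .$$
These two sums equal $\mathcal E(F)$ and $\sum_v\|(LF)(v)\|^2$, respectively. Cauchy–Schwarz and $C\le\Gamma/2$ now give
$$\sum_v\|(LF)(v)\|\le\frac{\sqrt2\,\Gamma}{\sqrt{n_{\min}}},\qquad \sum_{e\text{ cut}}A_e\|\nabla_eF\|\le\frac{\Gamma}{\sqrt{2n_{\min}}} .\tag{3}$$

*Truncation.* Put $\rho=\sqrt{\epsilon\Delta}\le1/\sqrt{n_{\min}}$, and let $\pi$ be the projection of $\mathbb R^q$ onto the ball of radius $\rho$ about the origin. It is the gradient of the coercive function $\psi$ that equals $\|x\|^2/2$ on the ball and $\rho\|x\|-\rho^2/2$ outside it.

Let $p_j$ minimize $\sum_{v\in V_j}\psi(F(v)-p)$ over $p\in\mathbb R^q$, and define
$$y(v)=\pi(F(v)-p_j)\qquad(v\in V_j).$$
By stationarity, $y$ sums to zero on each cluster.

A projection onto a convex set satisfies $\|\pi(a)-\pi(b)\|^2\le\langle a-b,\pi(a)-\pi(b)\rangle$. Hence $\|\nabla_ey\|^2\le\langle\nabla_eF,\nabla_ey\rangle$ on every intra-cluster edge. On cut edges we use $\|\nabla_ey\|\le2\rho$. Summation by parts and (3) give
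$$\begin{aligned}
\mathcal E(y)&\le\sum_v\langle(LF)(v),y(v)\rangle+\sum_{e\text{ cut}}A_e\big(4\rho^2+2\rho\|\nabla_eF\|\big)\\
&\le\big(\sqrt2+2+\sqrt2\big)\frac{\rho\,\Gamma}{\sqrt{n_{\min}}}\le\frac{5\rho\,\Gamma}{\sqrt{n_{\min}}} .
\end{aligned}\tag{4}$$

*Counting.* Let $U$ be the set of vertices at which the truncation changes the value. There $\|y(v)\|=\rho$. Applying Lemma 1 to each coordinate of $y$,
$$d_{\max}|U|\le\frac{d_{\max}\|y\|^2}{\rho^2}\le\frac{4\,\mathcal E(y)}{3\epsilon} .$$
An intra-cluster edge with no endpoint in $U$ has $\nabla_eF=\nabla_ey$. Therefore
$$\sum_eA_e\min\{1,r_e/\epsilon\}\le C+d_{\max}|U|+\frac{\mathcal E(y)}\epsilon\le C+\frac{35}3\,\Gamma\sqrt{\frac\Delta{\epsilon n_{\min}}} .$$
Finally, $\sqrt{\Delta/(\epsilon n_{\min})}\ge\Delta\ge1/2$ and $C\le\Gamma/2$, so the term $C$ raises the constant by at most $1$. ∎

### B. Proof of Proposition 2

Write $w=w^\epsilon$, $\chi=\mathbf 1_{V_j}$ and $g=P\chi$. Then
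$$\|g-\chi\|^2\le\frac{c_j}{\lambda_q}\le\frac{n_{\min}}{200},\qquad \mathcal E(g)\le\lambda_{q-1}n_j,\qquad(\nabla_eg)^2\le n_jr_e .\tag{5}$$

We first bound the size of the transition zone $U=\{v:2/5\le g(v)\le3/5\}$. Let
$$x=\min\{1/5,\;(g-1/5)_+,\;(4/5-g)_+\}.$$
On the support of $x$ we have $|g-\chi|>1/5$, so by (5) this support has at most $n_{\min}/8$ vertices. Also $\mathcal E(x)\le\mathcal E(g)$, and $x=1/5$ on $U$. Lemma 1 gives $|U|\le100\,\mathcal E(g)/(3\lambda_q)$.

Now let $z=\min\{1,(5g-2)_+\}$. An edge with $\nabla_ez\ne0$ either meets $U$ or has $|\nabla_eg|\ge1/5$. These edges have total weight at most
$$d_{\max}|U|+25\,\mathcal E(g)\le84\,\Delta\,\mathcal E(g).$$
On each of them, $w_e(\nabla_ez)^2\le25\,n_jw_er_e\le25\,n_j\epsilon$. Hence
$$\mathcal E_w(z)\le2100\,\epsilon\Delta\,n_j^2\lambda_{q-1}.$$
Moreover $|z-\chi|\le\frac52|g-\chi|$ pointwise, so $\|z-\chi\|^2\le n_j/32$.

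The quadratic form $Q(x)=x^{\mathsf T}(I-e^{-tL_w})x$ is positive semidefinite, and is bounded by both $\|x\|^2$ and $t\mathcal E_w(x)$. Thus
$$n_j\operatorname{leak}_j^w(t)=Q(\chi)\le2Q(z)+2Q(\chi-z)\le2t\,\mathcal E_w(z)+n_j/16 .$$
Substituting the bound on $\mathcal E_w(z)$ completes the proof. ∎

### C. Proof of Proposition 3

**Lemma 2.** *For any barrier $w$ and any $t>0$, if $\operatorname{leak}_j^w(t)\le1/4$ for all $j$, then $\lambda_{q-1}(L_w)\le8/t$.*

*Proof.* The functions $y_j=e^{-tL_w}\mathbf 1_{V_j}$ are non-negative and sum to the constant function $1$. So the functions $z_j=(y_j-1/2)_+$ have disjoint supports.

The mean of $y_j$ on $V_j$ is at least $3/4$, which gives $\|z_j\|^2\ge n_j/16$. Since $ae^{-2a}\le1-e^{-a}$ for $a\ge0$,
$$\mathcal E_w(z_j)\le\mathcal E_w(y_j)\le n_j\operatorname{leak}_j^w(t)/t\le n_j/(4t).$$
Each $z_j$ therefore has Rayleigh quotient at most $4/t$. An edge meets at most two of the supports, so every function in their span has Rayleigh quotient at most $8/t$. The min–max principle gives the claim. ∎

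*Proof of Proposition 3.* Lemma 2 with $w=\mathbf 1$ shows that $T(\mathbf 1)\le8/\lambda_{q-1}$.

At time $t=8S/\lambda_{q-1}$, Proposition 2 bounds every leak under $w^\epsilon$ by $1/16+33600/500^2<1/4$. So $T(w^\epsilon)\ge t\ge S\,T(\mathbf 1)$, and Lemma 2 gives $\lambda_{q-1}(L_{w^\epsilon})\le\lambda_{q-1}/S$. The cost bound is Proposition 1 at the stated value of $\epsilon$. ∎

### D. Proof of Proposition 4

Throughout, $G=G(k,s,M)$, and $f$ is the function equal to $f_i$ on class $i$.

**Lemma 3.** *For large $M$, the graph $G$ is well defined and connected, and:*

i. *$\lambda_1=\gamma$ with mode $f/\|f\|$, $\lambda_2=2$, and $\lambda_{n-1}=\Lambda$;*

ii. *a function that is supported on one class and sums to zero is an eigenvector, with eigenvalue $\Lambda$ for a core class and $2$ for the classes $Y$ and $Y'$;*

iii. *$7\Lambda/8\le d_{\max}\le\Lambda$, $\;M\le n_0=n_1\le5M/4$, and $C\le642\,\ell$.*

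*Proof.* We first bound $\Phi$. The anchors of a non-pole node $i$ of the positive half and of its mirror image contribute
$$m_i(1+\theta f_i)(1-f_i)+m_i(1-\theta f_i)(1+f_i)\le4m_i(1-f_i)+\gamma m_i .$$
For each chain, the first link and the mirrored drain contribute $k^2\mu\sigma$ each. Since $k\le N$ and $1-f_i\le N\sigma$, a chain contributes at most $6\mu N^2\sigma$, apart from the terms $\gamma m_i$. The three values of $\mu N^2\sigma$ are $8\ell$, $8\ell$ and $16\ell$. Hence
$$0\le\Phi\le192\,\ell+\gamma M/4=\gamma M,$$
and the direct conductance lies in $[0,128\ell]$.

Every non-pole node has $2\le d_i\le2k^2+2\le4k^2$, and $d_Y=2$. At a pole, the anchors total at most $M/2$ and the other conductances are bounded independently of $M$. So $d_X\le1$ for large $M$. All weights are therefore non-negative, and the anchors make $G$ connected.

The space $\mathbb R^n$ is the orthogonal sum of the class-constant functions and the zero-sum functions on each class. These subspaces are invariant under $L$. On the zero-sum functions of class $i$, $L$ acts as the scalar $d_i$ if $i$ is not a core node, and as $\Lambda$ if it is. This proves (ii).

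On class-constant functions,
$$(Lx)_i=\frac1{m_i}\sum_j\omega_{ij}(x_i-x_j),$$
and the eigenvalues are at most $2\max_id_i\le8k^2<\Lambda$.

We check that $Lf=\gamma f$. At a non-pole node of the positive half, the anchors contribute
$$(1+\theta f_i)(f_i-1)+(1-\theta f_i)(f_i+1)=\gamma f_i .$$
The two links at an interior chain node cancel. At the last node, the link cancels the drain. The bridge contributes nothing. At $X$ the equation holds by the choice of the direct conductance, and the other half follows by symmetry.

A class-constant function $x$ that vanishes on both poles has $\mathcal E(x)\ge2\|x\|^2$, from the anchors alone. So at most two eigenvalues of $L$ lie below $2$. For large $M$ they are $0$ and $\gamma$. With (ii), this proves (i).

A vertex in a core class has degree $d_i+(1-1/m_i)(\Lambda-d_i)\in[7\Lambda/8,\Lambda]$, and the other degrees are smaller. The bounds on $n_0$ follow from the masses.

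Every cut edge outside the bridge has $|\nabla_ef|\ge1$. These edges have total weight at most $\mathcal E(f)\le\gamma n\le640\,\ell$. The bridge has weight $8k^2/\ell\le2\ell$. ∎

In particular $\Delta\le9k^2/2$. The partition is $\alpha$-realizable with $\alpha=C/\sqrt{n_0}$, which tends to $0$ as $M\to\infty$, and it is separated for large $M$.

We use four families of edges, each taken together with its mirror image. Put $r_*=1/(\ell^2\|f\|^2)$.

| Family | Edges | Resistance | Total weight |
|---|---|---|---|
| $\mathcal T$ | between consecutive classes $v_{a-1},v_a$ of the trunk, and across the bridge | $r_*$, or $0$ on the bridge | not needed |
| $\mathcal D_1$ | between consecutive classes of the first decoy | $r_*$ | $\ge16k\ell^2$ |
| $\mathcal D_2$ | between consecutive classes of the second decoy | $4r_*$ | $\ge16k\ell^2$ |
| $\mathcal Y$ | between $Y$ and $X$ | $0$ | $\ge M/4$ |

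We take $M\ge64k\ell^2$, so that $\mathcal Y$ also has weight at least $16k\ell^2$.

**Lemma 4.** *A barrier with $w_e\ge1/2$ on all of $\mathcal T$ has slowdown less than $2000s^2$.*

*Proof.* For $a\ge0$ we have $1-e^{-a}\ge a/(1+a)$. Therefore
$$n_0\operatorname{leak}^w_0(t)\ge\mathbf 1_{V_0}^{\mathsf T}\,tL_w(I+tL_w)^{-1}\mathbf 1_{V_0}=\min_z\big\{\|\mathbf 1_{V_0}-z\|^2+t\,\mathcal E_w(z)\big\}.$$

Let $\bar z_i$ be the mean of $z$ on class $i$. By Jensen's inequality, the edges of $\mathcal T$ between classes $i$ and $j$ contribute at least $\frac12\omega_{ij}(\bar z_i-\bar z_j)^2$ to $\mathcal E_w(z)$.

The route $\mathcal T$ has $2\ell$ steps of conductance at least $8k^2$, and a bridge of conductance $8k^2/\ell$. Its series resistance is thus at most $3\ell/(8k^2)$. With $g_0=4k^2/(3\ell)$, the expression being minimized is at least
$$M(1-\bar z_X)^2+t\,g_0(\bar z_X-\bar z_{X'})^2+M\bar z_{X'}^2\ge\Big(\frac2M+\frac1{t\,g_0}\Big)^{-1}.$$
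At $t=M/g_0$ the leak is at least $M/(3n_0)\ge4/15$. Hence $T(w)\le3\ell M/(4k^2)$.

Without a barrier, each leak is at most $tC/n_0$, so $T(\mathbf 1)\ge M/(2568\,\ell)$. The ratio is at most $1926s^2$. ∎

**Lemma 5.** *Let $h$ be non-increasing, and let $e\in\mathcal T$, $e_2\in\mathcal D_2$ and $e_Y\in\mathcal Y$. Then*
$$2r^h_e\le r^h_{e_2}+r^h_{e_Y}.$$

*Proof.* For any edge $e$, put $\Psi_e(\nu)=\sum_{l:\lambda_l\le\nu}(\nabla_e\mathbf u_l)^2$. Let $\gamma=\nu_1<\nu_2<\dots<\nu_p=\Lambda$ be the distinct positive eigenvalues, so that $\nu_2=2$. Since $\Psi_e(\Lambda)=\|\mathbf b_e\|^2=2$, summation by parts gives
$$r_e^h=2h(\Lambda)+\sum_{a<p}\big(h(\nu_a)-h(\nu_{a+1})\big)\Psi_e(\nu_a).\tag{6}$$
The coefficients are non-negative, so it suffices to prove $2\Psi_e\le\Psi_{e_2}+\Psi_{e_Y}$ at each $\nu_a<\Lambda$.

At $\nu_1$ the values of $\Psi$ are the resistances, and $2r_e\le2r_*\le4r_*=r_{e_2}$.

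Now let $2\le\nu<\Lambda$. The edge $e$ joins two distinct core classes $i$ and $j$. The class-constant component of $\mathbf b_e$ has squared norm $1/m_i+1/m_j\le1/4$, and the remainder has eigenvalue $\Lambda$. The component of $\mathbf b_{e_Y}$ in the zero-sum functions on $Y$ or $Y'$ has squared norm $1-8/M$ and eigenvalue $2$. Hence
$$\Psi_e(\nu)\le1/4,\qquad\Psi_{e_Y}(\nu)\ge7/8\qquad(2\le\nu<\Lambda),\tag{7}$$
which gives the required inequality. ∎

*Proof of Proposition 4.* Let $w$ be a spectral barrier of cost less than $8k\ell^2$. Then each of $\mathcal D_1$, $\mathcal D_2$ and $\mathcal Y$ contains an edge whose factor exceeds $1/2$.

If $w$ has form (a), the edges in $\mathcal D_1$ and $\mathcal Y$ show that $\varphi(r_*)>1/2$ and $\varphi(0)>1/2$. Hence $w>1/2$ on $\mathcal T$.

If $w$ has form (b), let $e_2$ and $e_Y$ be the edges found in $\mathcal D_2$ and $\mathcal Y$. By Lemma 5, every $e\in\mathcal T$ has $r_e^h\le\max\{r^h_{e_2},r^h_{e_Y}\}$. Since $\varphi$ is non-increasing, again $w>1/2$ on $\mathcal T$.

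By Lemmas 3 and 4, every spectral barrier with slowdown at least $2000s^2$ therefore satisfies
$$\operatorname{cost}(w)\ge8k\ell^2\ge k^2s\,C/81 .\tag{8}$$

Choose $k=\lfloor\sqrt{\Delta_0/9}\rfloor$ and $s=\lfloor\sqrt{S/2000}\rfloor$. Then $\Delta\le\Delta_0/2$, $k^2\ge\Delta_0/36$ and $s\ge\sqrt S/68$, so (8) implies (2). Take $M$ large enough for the given $\alpha$.

All weights are rational. Multiplying them by a common denominator preserves $\Delta$, $\alpha$, separation, slowdowns, the ratio $\operatorname{cost}/C$ and the class of spectral barriers. ∎

### E. Proof of Proposition 5

Let $G$ be the integer-weighted graph just constructed, with $M$ so large that $C\le\delta\lambda_2n$. Put $R=d_{\max}(G)$. By Lemma 3, $R>\lambda_2$.

Replace each vertex by a clique on $R$ vertices. Replace each edge $e$ by an $A_e$-regular simple bipartite graph between the two cliques, which is possible because $A_e\le R$. The resulting graph $G'$ is simple and unweighted, with maximum degree $2R-1$.

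On functions that are constant on each clique, the Laplacian of $G'$ acts as $L$. On the orthogonal complement, its eigenvalues are at least $R$, from the clique edges alone. So $\lambda_0,\lambda_1,\lambda_2$ are unchanged, and $\Delta$ at most doubles. The cluster sizes and the cut are multiplied by $R$, which preserves separation and the bound $C\le\delta\lambda_2n$.

Every edge replacing $e$ has resistance $r_e/R$. If $h$ vanishes on $[(2R-1)/2,\infty)$, then only the clique-constant modes contribute to the filtered resistance, which is therefore $r^h_e/R$.

A barrier $w'$ of either permitted form thus gives a common factor $w_e$ to all the edges replacing $e$, and $w$ is a spectral barrier on $G$. We have $\operatorname{cost}(w')\ge R\operatorname{cost}(w)$. The Laplacian $L_{w'}$ acts as $L_w$ on clique-constant functions, so the two barriers have the same leaks and the same slowdown. Inequality (2) for $G$ now gives (2) for $G'$. ∎

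### F. Proof of Proposition 6

Take $G(1,2,M)$ with $M\to\infty$, so that $\ell=2$, $\Lambda=9$ and $\gamma=512/M$. By Lemma 3,
$$\Delta\le9/2,\qquad C\le1284,\qquad M/4\le W\le nd_{\max}/2\le45M/4 .$$
The partition is separated for large $M$, and $\alpha\to0$.

The error in (i) equals $\max\{\gamma/(\eta+\gamma),\,\eta/(\eta+2)\}$. It tends to $0$ for $\eta=\sqrt\gamma$.

For (ii), let $h(\lambda)=1/(\eta+\lambda)$, $e\in\mathcal T$ and $e_Y\in\mathcal Y$. By (6) and (7),
$$r^h_{e_Y}-r^h_e\ge\tfrac58\big(h(2)-h(9)\big)-r_*\big(h(\gamma)-h(2)\big).$$
For every $\eta\ge0$,
$$\frac{h(\gamma)-h(2)}{h(2)-h(9)}=\frac{(2-\gamma)(\eta+9)}{7(\eta+\gamma)}\le\frac3\gamma .$$
Since $\|f\|^2\ge2M$, we have $r_*\le1/(8M)$, and so $3r_*/\gamma\le3/4096<5/8$. Hence $r^h_{e_Y}\ge r^h_e$.

A barrier of cost less than $M/8$ leaves some edge of $\mathcal Y$ with a factor above $1/2$. If it has form (b) with this filter, it then leaves all of $\mathcal T$ above $1/2$, and by Lemma 4 its slowdown is less than $8000$. Since $M/8\ge W/90$, this proves (ii). ∎
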